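\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Limit of Soft Actor-Critic from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \citet{ma} showed that soft policy iteration, the exact form of soft actor-critic, has the same limit as soft Q-learning. We prove this from one signed triangle inequality, which takes a line to verify. Three substitutions into it give policy improvement, geometric convergence and optimality of the limit. The proof uses no optimality operator and no fixed-point theorem, and it assumes neither convergence nor the optimal Bellman equation. It covers arbitrary state spaces and carries over to KL regularization.
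\end{abstract}

\section{Preliminaries}
Fix a discounted MDP with a measurable state space $\mathcal{S}$, a finite action space $\mathcal{A}$, a transition kernel $p$, a bounded reward $r$, a discount factor $\gamma \in [0,1)$ and a temperature $\eta > 0$. The reward and all policies $\pi(a|s)$ are measurable in $s$. Write $\mathcal{H}^{\pi}(s)$ for the entropy of $\pi(\cdot|s)$, with $0 \log 0 = 0$. The regularized value of $\pi$ is
\begin{equation}
  \label{eq:value}
  V^{\pi}(s) = \mathbb{E}_{\pi}\Bigl[\sum_{t=0}^{\infty} \gamma^{t}\bigl(r(s_t,a_t) + \eta \mathcal{H}^{\pi}(s_t)\bigr) \Bigm| s_0 = s\Bigr].
\end{equation}
It is measurable, and $|V^{\pi}| \leq (\|r\|_{\infty} + \eta \log |\mathcal{A}|)/(1-\gamma)$. For bounded measurable $U : \mathcal{S} \to \mathbb{R}$, put
\begin{equation}
  \label{eq:defs}
  \begin{aligned}
    Q_U(s,a) &= r(s,a) + \gamma \mathbb{E}_{s' \sim p(\cdot|s,a)}[U(s')],
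    & \qquad Z_U(s) &= \sum_{a} e^{Q_U(s,a)/\eta}, \\
    B^{\pi} U(s) &= \sum_{a} \pi(a|s) Q_U(s,a) + \eta \mathcal{H}^{\pi}(s),
    & \pi_U(a|s) &= e^{Q_U(s,a)/\eta} / Z_U(s).
  \end{aligned}
\end{equation}
Splitting off the term $t = 0$ in \eqref{eq:value} gives $V^{\pi} = B^{\pi} V^{\pi}$. Let $Q^{\pi} = Q_{V^{\pi}}$.

Soft policy iteration (SPI) \citep{sac} alternates two steps. Evaluation iterates the map
$Q \mapsto r + \gamma \mathbb{E}_{s' \sim p,\, a' \sim \pi}[Q(s',a') + \eta \mathcal{H}^{\pi}(s')]$.
This map fixes $Q^{\pi}$ and shrinks uniform distances by the factor $\gamma$, so evaluation returns $Q^{\pi}$. Improvement minimizes, over the class of softmax policies, the KL divergence to the softmax of $Q^{\pi}/\eta$. That target lies in the class, so it is the minimizer. Hence SPI is the recursion
\begin{equation}
  \label{eq:spi}
  V_k = V^{\pi_k}, \qquad \pi_{k+1} = \pi_{V_k}.
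\end{equation}

\section{Convergence Analysis}
We first compare an arbitrary policy with a softmax policy. We then read the theorem off this comparison, and close by relating the argument to earlier proofs.

\subsection{Comparing with a Softmax Policy}
The one property of entropy we need, besides boundedness, is the classical Gibbs variational principle. Its proof is in Appendix~\ref{app:gibbs}.
\begin{lemma}
  \label{lm:gibbs}
  For every policy $\pi$ and bounded measurable $U$, we have $B^{\pi} U \leq B^{\pi_U} U = \eta \log Z_U$. Equality at a state $s$ forces $\pi(\cdot|s) = \pi_U(\cdot|s)$.
\end{lemma}

For bounded functions $U$ and $W$, define the signed gap
\[
  d(U,W) = \sup_{s \in \mathcal{S}} \bigl(U(s) - W(s)\bigr).
\]
It is finite and may be negative, and $d(U,W) \leq 0$ means $U \leq W$. When $U$ and $W$ are measurable, $B^{\pi}U(s) - B^{\pi}W(s)$ is $\gamma$ times an average of $U - W$, so
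\begin{equation}
  \label{eq:average}
  B^{\pi}U - B^{\pi}W \leq \gamma\, d(U,W).
\end{equation}

\begin{proposition}
  \label{prop:triangle}
  For every policy $\pi$ and bounded measurable $U$,
  \begin{equation}
    \label{eq:triangle}
    d(V^{\pi}, V^{\pi_U}) \leq \gamma\, d(V^{\pi}, U) + \gamma\, d(U, V^{\pi_U}).
  \end{equation}
\end{proposition}
\begin{proof}
  With $\sigma = \pi_U$,
  \[
    V^{\pi} - V^{\sigma} = (B^{\pi}V^{\pi} - B^{\pi}U) + (B^{\pi}U - B^{\sigma}U) + (B^{\sigma}U - B^{\sigma}V^{\sigma}).
  \]
  The middle term is at most $0$ by Lemma~\ref{lm:gibbs}, and \eqref{eq:average} bounds the other two.
\end{proof}

\subsection{The Limit of Soft Policy Iteration}
In the notation of \citet{ma}, the optimal regularized value, its auxiliary action-value function and its softmax policy are
\[
  \tilde{V}^{\star}(s) = \sup_{\pi} V^{\pi}(s), \qquad
  \tilde{Q}^{\star} = Q_{\tilde{V}^{\star}}, \qquad
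  \tilde{\pi}^{\star} = \pi_{\tilde{V}^{\star}}.
\]
The function $\tilde{V}^{\star}$ is bounded. The last two definitions also require it to be measurable, which we prove before using them. Since suprema commute, $\sup_{\pi} d(V^{\pi}, W) = d(\tilde{V}^{\star}, W)$.

\begin{theorem}
  \label{thm:main}
  From every initial policy $\pi_0$, SPI converges uniformly: $\pi_k \to \pi^{\star}$ and $Q^{\pi_k} \to Q^{\pi^{\star}}$, where
  \[
    \pi^{\star} = \tilde{\pi}^{\star}, \qquad Q^{\pi^{\star}} = \tilde{Q}^{\star}, \qquad V^{\pi^{\star}} = \tilde{V}^{\star}.
  \]
\end{theorem}
\begin{proof}
  We substitute into \eqref{eq:triangle} three times.
  \begin{enumerate}
    \item Take $U = V_k$ and $\pi = \pi_k$. Then $d(V_k, V_{k+1}) \leq \gamma\, d(V_k, V_{k+1})$, so $d(V_k, V_{k+1}) \leq 0$.

    \item Take $U = V_k$ and any $\pi$. The last term of \eqref{eq:triangle} is at most $0$ by step 1. Dropping it and taking the supremum over $\pi$ gives $d(\tilde{V}^{\star}, V_{k+1}) \leq \gamma\, d(\tilde{V}^{\star}, V_k)$. Hence, with $c = d(\tilde{V}^{\star}, V_0)$,
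    \[
      0 \leq \tilde{V}^{\star} - V_k \leq c\gamma^{k}.
    \]
    In particular $\tilde{V}^{\star} = \lim_k V_k$ is measurable.

    \item Take $U = \tilde{V}^{\star}$ and any $\pi$. Now the first term on the right of \eqref{eq:triangle} is at most $0$. Dropping it and taking the supremum over $\pi$ gives $d(\tilde{V}^{\star}, V^{\tilde{\pi}^{\star}}) \leq \gamma\, d(\tilde{V}^{\star}, V^{\tilde{\pi}^{\star}})$, so $\tilde{V}^{\star} \leq V^{\tilde{\pi}^{\star}}$. The reverse inequality holds by definition. Thus $V^{\tilde{\pi}^{\star}} = \tilde{V}^{\star}$ and $Q^{\tilde{\pi}^{\star}} = \tilde{Q}^{\star}$.
  \end{enumerate}
  By step 2, $\tilde{Q}^{\star} - Q^{\pi_k}$ takes values in $[0, c\gamma^{k+1}]$, and therefore so does $\eta \log (Z_{\tilde{V}^{\star}} / Z_{V_k})$. Subtracting one from the other gives $|\log \tilde{\pi}^{\star} - \log \pi_{k+1}| \leq c\gamma^{k+1}/\eta$. So $Q^{\pi_k} \to \tilde{Q}^{\star}$ and $\pi_k \to \tilde{\pi}^{\star}$ uniformly.
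\end{proof}

\citet{ma} starts from the optimal Bellman equation. Here that equation is a consequence of Theorem~\ref{thm:main} and Lemma~\ref{lm:gibbs}:
\begin{equation}
  \label{eq:bellman}
  \tilde{V}^{\star} = B^{\tilde{\pi}^{\star}} \tilde{V}^{\star} = \sup_{\pi} B^{\pi} \tilde{V}^{\star} = \eta \log Z_{\tilde{V}^{\star}}.
\end{equation}
The usual link to soft Q-learning \citep{sql} follows, as does the fact that defining $\tilde{V}^{\star}$ by the Bellman equation gives the same function. See Appendix~\ref{app:sql}.
\begin{corollary}
  \label{cor:sql}
  Soft Q-iteration, $Q \mapsto r + \gamma \mathbb{E}_{s' \sim p}\bigl[\eta \log \sum_{a'} e^{Q(s',a')/\eta}\bigr]$, converges uniformly to $Q^{\pi^{\star}}$ from every bounded measurable start. Moreover, $\tilde{V}^{\star}$ is the only bounded measurable solution of $U = \eta \log Z_U$, and $\pi^{\star}$ is the only policy with value $\tilde{V}^{\star}$.
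\end{corollary}

These conclusions, including the rate $\gamma$, are known, and our contribution is the argument. The proof in \citet{ma} imports the convergence of SPI from \citet[Theorem 1]{sac}, takes the optimal Bellman equation as given, and carries out the maximization in it with a Lagrange multiplier. Another route identifies regularized policy iteration with Newton's method \citep{li}, following \citet{pb}. The simplest complete proof we know is the classical comparison with value iteration. It is given for SPI by \citet[Section 4.2.1]{cen}, the operator theory behind it is developed by \citet[Section 3]{geist}, and \citet[Appendix B.1]{nanda} give a recent unregularized account. Written out in full, it needs five facts beyond Lemma~\ref{lm:gibbs}:
\begin{enumerate}
  \item[(i)] the soft optimality operator $\mathcal{T}$ is a contraction;
  \item[(ii)] $\mathcal{T}$ has a fixed point, by Banach's theorem;
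  \item[(iii)] this fixed point dominates every $Q^{\pi}$ and is attained by its own softmax policy;
  \item[(iv)] each step of SPI improves the policy;
  \item[(v)] $Q^{\pi_{k+1}} \geq \mathcal{T} Q^{\pi_k}$.
\end{enumerate}
The proof of Theorem~\ref{thm:main} has Proposition~\ref{prop:triangle} in place of this list. It never introduces $\mathcal{T}$ or constructs a fixed point. Improvement and the existence of an optimal policy need no arguments of their own, since each is an instance of \eqref{eq:triangle} of the form $x \leq \gamma x$.

Inequality \eqref{eq:triangle} has a close ancestor. With $\pi$ optimal and the uniform norm in place of $d$, it is the estimate behind the bound $\|V^{\star} - V^{\sigma}\|_{\infty} \leq \frac{2\gamma}{1-\gamma}\|V^{\star} - U\|_{\infty}$ for a policy $\sigma$ that is greedy for $U$ \citep{bertsekas,singh}. That bound presupposes an optimal policy, and it contracts only when $\gamma < 1/3$. We keep the sign and leave $\pi$ arbitrary, which allows one term to be discarded in each of the three steps. The other ingredients are also old. Inequality \eqref{eq:average} combines the monotonicity and discounting conditions of \citet{blackwell}, signed extrema appear in the error bounds of \citet{macqueen}, and step 1 is the soft form of the improvement theorem of \citet{howard}, who obtained optimal policies for finite MDPs from the iteration itself.

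The same proof gives the conservative variant in \citet{ma}. Given a prior policy $\bar{\pi}$, replace $\mathcal{H}^{\pi}(s)$ by $-D_{\mathrm{KL}}(\pi(\cdot|s) \,\|\, \bar{\pi}(\cdot|s))$. Admit the policies for which this penalty is bounded in $s$, so that each $V^{\pi}$ is bounded. If $\bar{\pi}$ is bounded away from zero, every policy is admitted. Set
\[
  Z_U(s) = \sum_{a} \bar{\pi}(a|s)\, e^{Q_U(s,a)/\eta}, \qquad
  \pi_U(a|s) = \bar{\pi}(a|s)\, e^{Q_U(s,a)/\eta} / Z_U(s).
\]
The policy $\pi_U$ is admitted because $|\log(\pi_U/\bar{\pi})| \leq 2\|Q_U\|_{\infty}/\eta$ on the support of $\bar{\pi}$. The function $\tilde{V}^{\star}$ is bounded because $V^{\bar{\pi}} \leq \tilde{V}^{\star} \leq \|r\|_{\infty}/(1-\gamma)$. Identity \eqref{eq:gibbs} below still holds, and with it Lemma~\ref{lm:gibbs}. Proposition~\ref{prop:triangle}, Theorem~\ref{thm:main} and \eqref{eq:bellman} then follow as before, with logarithms of policies taken on the support of $\bar{\pi}$.

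\begin{thebibliography}{99}

\bibitem[Bertsekas(1987)]{bertsekas}
D.~P. Bertsekas.
\newblock \emph{Dynamic Programming: Deterministic and Stochastic Models}.
\newblock Prentice-Hall, 1987.

\bibitem[Blackwell(1965)]{blackwell}
D.~Blackwell.
\newblock Discounted dynamic programming.
\newblock \emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Cen et~al.(2022)]{cen}
S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi.
\newblock Fast global convergence of natural policy gradient methods with entropy regularization.
\newblock \emph{Operations Research}, 70(4), 2022. arXiv:2007.06558.

\bibitem[Geist et~al.(2019)]{geist}
M.~Geist, B.~Scherrer, and O.~Pietquin.
\newblock A theory of regularized Markov decision processes.
\newblock In \emph{ICML}, 2019. arXiv:1901.11275.

\bibitem[Haarnoja et~al.(2017)]{sql}
T.~Haarnoja, H.~Tang, P.~Abbeel, and S.~Levine.
\newblock Reinforcement learning with deep energy-based policies.
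\newblock In \emph{ICML}, 2017.

\bibitem[Haarnoja et~al.(2018)]{sac}
T.~Haarnoja, A.~Zhou, P.~Abbeel, and S.~Levine.
\newblock Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor.
\newblock In \emph{ICML}, 2018. arXiv:1801.01290.

\bibitem[Howard(1960)]{howard}
R.~A. Howard.
\newblock \emph{Dynamic Programming and Markov Processes}.
\newblock MIT Press, 1960.

\bibitem[Li et~al.(2023)]{li}
Z.~Li, C.~Hu, Y.~Wang, G.~Zhan, J.~Li, Y.~Lyu, and S.~E. Li.
\newblock Bridging the gap between Newton--Raphson method and regularized policy iteration.
\newblock arXiv:2310.07211, 2023.

\bibitem[Ma(2023)]{ma}
J.~Ma.
\newblock The point to which soft actor-critic converges.
\newblock In \emph{ICLR Tiny Papers}, 2023. arXiv:2303.01240.

\bibitem[MacQueen(1966)]{macqueen}
J.~MacQueen.
\newblock A modified dynamic programming method for Markovian decision problems.
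\newblock \emph{Journal of Mathematical Analysis and Applications}, 14:38--43, 1966.

\bibitem[Nanda and Chen(2026)]{nanda}
P.~Nanda and Z.~Chen.
\newblock Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework.
\newblock arXiv:2605.10671, 2026.

\bibitem[Puterman and Brumelle(1979)]{pb}
M.~L. Puterman and S.~L. Brumelle.
\newblock On the convergence of policy iteration in stationary dynamic programming.
\newblock \emph{Mathematics of Operations Research}, 4(1):60--69, 1979.

\bibitem[Singh and Yee(1994)]{singh}
S.~P. Singh and R.~C. Yee.
\newblock An upper bound on the loss from approximate optimal-value functions.
\newblock \emph{Machine Learning}, 16(3):227--233, 1994.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lm:gibbs}}
\label{app:gibbs}
Fix a state and omit it from the notation. Substituting $Q_U = \eta \log \pi_U + \eta \log Z_U$ into the definition of $B^{\pi}U$ gives
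\begin{equation}
  \label{eq:gibbs}
  B^{\pi}U = \eta \log Z_U + \eta \sum_{a : \pi(a) > 0} \pi(a) \log \frac{\pi_U(a)}{\pi(a)}.
\end{equation}
The sum vanishes when $\pi = \pi_U$. In general, $\log x \leq x - 1$ bounds it by $\sum_{a : \pi(a) > 0} (\pi_U(a) - \pi(a)) \leq 0$. Equality requires $\pi_U = \pi$ on the support of $\pi$, and hence everywhere. \qed

\section{Proof of Corollary~\ref{cor:sql}}
\label{app:sql}
Write $\mathcal{T}$ for the soft Q-iteration map. By \eqref{eq:bellman}, it fixes $\tilde{Q}^{\star} = Q^{\pi^{\star}}$. If $|Q - \tilde{Q}^{\star}| \leq \varepsilon$, the two sums of exponentials agree up to a factor $e^{\varepsilon/\eta}$, so $|\mathcal{T}Q - \tilde{Q}^{\star}| \leq \gamma\varepsilon$. This proves convergence.

If $U = \eta \log Z_U$, then $\mathcal{T}$ fixes $Q_U$. By the convergence just proved, $Q_U = \tilde{Q}^{\star}$, and so $U = \eta \log Z_{\tilde{V}^{\star}} = \tilde{V}^{\star}$. Finally, if $V^{\pi} = \tilde{V}^{\star}$, then $B^{\pi}\tilde{V}^{\star} = \tilde{V}^{\star} = \eta \log Z_{\tilde{V}^{\star}}$, and the equality case of Lemma~\ref{lm:gibbs} gives $\pi = \tilde{\pi}^{\star}$. \qed

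\end{document}
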